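# Depth, width and repetitions in quantum algorithms for spectral sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the normalized spectral sum $\mathrm{Tr}[f(A)]/n$ of a block-encoded Hermitian matrix can be estimated by $M$ circuits, each with $D$ layers of $P$ parallel queries. For every continuous $f$ on $[-1,1]$, the optimal dimension-independent error is $E_D(f)+\Omega_f\big(1/(DP\sqrt M)\big)$, up to universal constant factors in the error and in $D$. Here $E_D$ is the error of best polynomial approximation and $\Omega_f$ is an operator modulus of continuity. As a consequence, estimating the nuclear norm within $\epsilon n$ takes $\Theta(\epsilon^{-1}\log\log(1/\epsilon))$ queries. We also treat matrices whose spectrum lies in a given set. For the log-determinant with condition number $\kappa$ and small fixed error, depth $o(\sqrt\kappa)$ is impossible, and a larger depth $D$ requires $\exp\Theta(\log\kappa+\kappa/D)$ queries in total.

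## 1 Introduction

Log-determinants, Schatten norms and entropies are all obtained by summing a function over the eigenvalues of a matrix.

**Definition 1 (Normalized spectral sum).** For a Hermitian matrix $A$ with eigenvalues $\lambda_1,\dots,\lambda_n$, let $\operatorname{tr}f(A)=\frac1n\sum_j f(\lambda_j)$.

Luongo and Shao [1] gave one recipe for estimating such sums from a block-encoding of $A$. It approximates $f$ by a bounded polynomial of degree $d$, applies the polynomial by singular value transformation [2], and runs amplitude estimation on a Hadamard test. This takes $O(d/\epsilon)$ sequential queries. With medium-term hardware in mind, they note that low-depth amplitude estimation [3] can exchange the factor $1/\epsilon$ in the depth for repetitions. The factor $d$ remains, both in the depth and as a multiplier of the total cost.

This suggests the following question. *Given $f$, and given the depth, width and number of the circuits we can run, what is the smallest error that any algorithm can achieve?*

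### 1.1 Main results

Let $E_D(f)$ be the uniform distance on $[-1,1]$ from $f$ to the polynomials of degree at most $D$. Let $\Omega_f(\delta)$ be the supremum of $\|f(\operatorname{Re}X)-f(\operatorname{Re}Y)\|$ over unitary matrices with $\|X-Y\|\le\delta$. Moduli of this kind are studied in perturbation theory, notably by Aleksandrov and Peller [4]. Since $X$ and $Y$ need not commute, $\Omega_f$ can exceed the ordinary modulus of continuity by an unbounded factor.

**General spectral sums.** Theorems 12 and 16 give the following answer.

> **Theorem (Informal – Optimal error).** For every continuous $f$, the optimal error of $M$ adaptively chosen circuits of query depth $D$ and width $P$ is
> $$E_D(f)+\Omega_f\Big(\frac1{DP\sqrt M}\Big),$$
> up to universal constant factors in the error and in $D$.

The polynomial degree thus sets the minimum depth, while the total cost is governed by $\Omega_f$. Without a depth limit, the optimal error with $q$ queries is $\Theta(\Omega_f(1/q))$. This last statement also holds when the spectrum is promised to lie in an arbitrary compact set.

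Earlier results for general $f$ are phrased through the approximate degree $d$. For an entry of $f(A)$, Montanaro and Shao [5] place the query complexity between $d$ and $\widetilde O(d/\epsilon)$. For normalized traces, the degree governs DQC1-hardness [6] and the cost in a one clean qubit query model [7]. In the purified access model, multiscale algorithms avoid the product $d/\epsilon$, up to logarithms, for entropies and related functionals [8] and for the trace distance [9]. Depth trade-offs have been studied for amplitude estimation [3, 10, 11], which is the case of linear $f$. We know of no earlier bound that is tight for all $f$, even without a depth limit. The form of our answer parallels the theorem of Donoho and Liu [12], which expresses the minimax risk of a linear functional through a Hellinger modulus.

**Schatten norms.** The noncommutative nature of $\Omega_f$ is already visible for $f(x)=|x|$, where the recipe above costs $O(\epsilon^{-2})$. Theorem 17 gives the whole trade-off for every non-even $p$.

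> **Theorem (Informal – Nuclear norm).** Estimating $\mathrm{Tr}|A|$ within $\epsilon n$ takes $\Theta(\epsilon^{-1}\log\log(1/\epsilon))$ queries.

**Log-determinant.** The algorithm of [1] has depth $\widetilde O(\kappa/\epsilon)$. Theorem 18 shows how far the depth can be lowered, and at what price.

> **Theorem (Informal – Log-determinant).** Suppose the spectrum lies in $[1/\kappa,1]$, and let $\ell=\log(1/\epsilon)$. Estimating $\log\det A$ within $\epsilon n$ requires depth at least of order $\sqrt\kappa\,\ell$. At any larger depth $D$, the optimal total number of queries is $\exp\Theta\big(\log(\kappa/\epsilon)+\kappa\ell^2/D\big)$.

For fixed $\epsilon$ and $\mathrm{poly}(\kappa)$ queries, the optimal depth is therefore $\Theta(\kappa/\log\kappa)$. By comparison, solving general linear systems efficiently requires depth of order $\kappa$ [13].

### 1.2 Preliminaries and notation

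Inner products are conjugate-linear in the first argument, and logarithms are natural. Throughout, $K\subseteq[-1,1]$ is compact and $f:K\to\mathbb R$ is continuous and non-constant. We omit $K$ from the notation when $K=[-1,1]$. Let $\mathbb T$ be the unit circle, $\mathbb T_K=\{z\in\mathbb T:\operatorname{Re}z\in K\}$, and $\varphi(z)=f(\operatorname{Re}z)$.

The input is a unitary $U$ such that $A=(\langle0^a|\otimes I)U(|0^a\rangle\otimes I)$ is Hermitian with spectrum in $K$. A normalization factor can be absorbed into $f$. A *query* is the unitary $\sum_{e\in\{0,\pm1\}}|e\rangle\langle e|\otimes U^e$. We count only queries.

**Definition 2 (Optimal error).** A $(D,P,M)$-*algorithm* consists of $M$ runs. A run starts from a fixed state, applies $D$ layers of $P$ parallel queries interleaved with arbitrary input-independent unitaries, and measures all its registers. It may depend on the outcomes of earlier runs. We write $\mathrm{err}_{f,K}(D,P,M)$ for the infimum of the $\epsilon$ such that, for all $n$ and $a$, some $(D,P,M)$-algorithm returns $\operatorname{tr}f(A)\pm\epsilon$ with probability at least $2/3$ on every input.

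By splitting layers and deferring measurements, a $(D,kP,kM)$-algorithm becomes a $(k^2D,P,M)$-algorithm.

**Definition 3 (Modulus and approximation error).** Let $\Omega_{f,K}(\delta)$ be the supremum of $\|\varphi(X)-\varphi(Y)\|$ over unitary matrices $X,Y$ with spectra in $\mathbb T_K$ and $\|X-Y\|\le\delta$. For $\eta>0$, let
$$E_d(f,K;\eta)=\min_{p_0\in\mathbb R,\ \deg p\le d}\ \max\big\{\|f-p_0-p\|_K,\ \eta\|p\|_{[-1,1]}\big\}.$$

**Lemma 4 (Hybrid argument).** *If two oracles are within $\eta$ in operator norm, the transcripts of a $(D,P,M)$-algorithm on them are within $DP\sqrt M\,\eta$ in total variation.*

*Proof.* The two final states of a run are within $DP\eta$. Whatever the earlier outcomes, its outcome distributions therefore have Bhattacharyya coefficient at least $1-(DP\eta)^2/2$. The transcripts then have coefficient $B\ge1-M(DP\eta)^2/2$, and their distance is at most $\sqrt{2(1-B)}$. ∎

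We use qubitization [14]. Let $\Pi=|{+},0^a\rangle\langle{+},0^a|\otimes I$ and
$$W=(2\Pi-I)\big(|0\rangle\langle1|\otimes U+|1\rangle\langle0|\otimes U^\dagger\big).$$
A query to $W$ costs one query to $U$. Let $\psi$ be $|{+},0^a\rangle$ tensored with a maximally entangled state of the system and a reference. Then $\langle\psi,W^k\psi\rangle=\operatorname{tr}T_k(A)$, where $T_k$ is the Chebyshev polynomial. Hence the spectral measure $\nu$ of $W$ in the state $\psi$ is supported on $\mathbb T_K$, and $\operatorname{tr}f(A)=\int\varphi\,d\nu$.

## 2 Quantum algorithms for spectral sums

We first write the spectral sum as a resolvent entry of a unitary that makes a single query. We then express that entry exactly as a ratio of two expectations of depth-$O(D)$ circuits. Exactness matters because repetitions cannot remove a bias.

### 2.1 A one-query representation

The *Schur norm* of a matrix $S$ is $\sup_{\|Y\|\le1}\|S\circ Y\|$, where $\circ$ is the entrywise product. By the Grothendieck–Haagerup theorem [15, Ch. 8], it is at most $L$ if and only if $S_{ij}=\langle k_i,l_j\rangle$ for some vectors of squared norm at most $L$.

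**Definition 5.** A real function $g$ on a finite set $Z\subset\mathbb T$ is *$L$-admissible* if the Hermitian matrix with zero diagonal and off-diagonal entries
$$S_g(z',z)=\frac{i\,(g(z)-g(z'))}{1-\bar z'z}$$
has Schur norm at most $L$.

The next lemma adapts estimates from [4] and is proved in Appendix A.

**Lemma 6.** *(a) For $k\ge1$, $\Omega_{f,K}(k\delta)\le4k\,\Omega_{f,K}(\delta)$.*

*(b) If $\delta\le1$ and the points of $Z\subset\mathbb T_K$ are at mutual distance at least $\delta$, then $\varphi$ is $O(\Omega_{f,K}(\delta)/\delta)$-admissible on $Z$.*

The following proof obtains a unitary from an equality of Gram matrices. The same device turns adversary bounds into transducers [16], and has been applied to quantum signal processing [17].

**Lemma 7.** *Let $g$ be $L$-admissible on $Z$, with $L>0$. There exist a finite-dimensional space with a decomposition $O(z)=zI\oplus\bar zI\oplus1$, a unitary $T$, a unit vector $b$, vectors $c(z)$, and reals $g_0$ and $0<\lambda\le8L$, such that for all $z\in Z$*
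$$(I-TO(z))\,c(z)=b,\qquad\|c(z)\|^2\le\tfrac12,\qquad g(z)=g_0+\lambda\operatorname{Im}\langle b,c(z)\rangle .$$

*Proof.* Write $S_g(z',z)=\langle k(z'),l(z)\rangle$ with squared norms at most $L$, and put $p=(k+l)/2$ and $r=(k-l)/2$. As $S_g$ is Hermitian, $S_g(z',z)=\langle p(z'),p(z)\rangle-\langle r(z'),r(z)\rangle$. Let $c_1(z)=p(z)\oplus z\,r(z)$ and $O_1(z)=zI\oplus\bar zI$. Then $\|c_1(z)\|^2\le L$ and
$$i(g(z)-g(z'))=\langle c_1(z'),c_1(z)\rangle-\langle O_1(z')c_1(z'),O_1(z)c_1(z)\rangle.\tag{1}$$

Fix $z_0\in Z$. By (1), the vectors $c_1(z)-c_1(z_0)$ have the same Gram matrix as the vectors $O_1(z)c_1(z)-O_1(z_0)c_1(z_0)$. So some unitary $T_1$ maps the second family to the first. Hence $b_1=(I-T_1O_1(z))c_1(z)$ does not depend on $z$, and $\|b_1\|^2\le4L$.

Since $T_1O_1c_1=c_1-b_1$, the right side of (1) equals $\langle b_1,c_1(z)\rangle+\langle c_1(z'),b_1\rangle-\|b_1\|^2$. Taking imaginary parts shows that $g(z)-\operatorname{Im}\langle b_1,c_1(z)\rangle$ is a constant $g_0$. Now set
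$$\lambda=\|b_1\|^2+4L,\quad T=T_1\oplus(-1),\quad b=\frac{b_1\oplus2\sqrt L}{\sqrt\lambda},\quad c(z)=\frac{c_1(z)\oplus\sqrt L}{\sqrt\lambda}.\qquad∎$$

Suppose for the moment that $\nu$ is supported on $Z$, and let $\Pi_z$ be the spectral projectors of $W$. Define
$$Q=(I\otimes T)\,O(W),\qquad\beta=\psi\otimes b,\qquad c=\sum_z\Pi_z\psi\otimes c(z),$$
where $O(W)$ applies $W$, $W^\dagger$ or $I$ on the three summands. The unitary $Q$ makes one query. We have $(I-Q)c=\beta$ and $\|c\|^2\le\frac12$. Since $\|c-\beta\|=\|Qc\|=\|c\|$,
$$u:=\langle\beta,c\rangle=\tfrac12+iy,\qquad|y|\le\tfrac12,\qquad\int g\,d\nu=g_0+\lambda y.\tag{2}$$
It remains to estimate $y$. We can prepare $\beta$, whereas $c$ appears only in the analysis.

### 2.2 An exact identity

For a guess $t\in[-\frac12,\frac12]$, put $w=\frac12+it$ and $G=(I-\bar w^{-1}\beta\beta^\dagger)Q$. This operator is unitary, because $1-\bar w^{-1}=-w/\bar w$. It is a Grover iterate with complex phases, similar to the one Kothari and O'Donnell use for mean estimation [18].

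Let $\rho_0=w$, let $\rho_s=\langle\beta,G^s\beta\rangle$ for $s\ge1$, and let $\sigma_s=\langle c,(I-Q^s)c\rangle$. All these numbers have modulus at most $1$. Define
$$\mathcal A_d(t)=\Big\|\frac1d\sum_{s=0}^{d-1}G^s\beta\Big\|^2,\qquad\mathcal B_d(t)=-\frac2d\operatorname{Im}\sum_{s=0}^{d-1}\rho_s\,\sigma_{d-s}.$$
Note that $|\mathcal B_d|\le2$. Also, $\mathcal A_d$ is the acceptance probability of a circuit with fewer than $d$ queries: apply $G^s$ to $\beta$ for $s$ in uniform superposition, and project back onto that superposition.

**Lemma 8.** *For every $d\ge1$,*
$$d\,(y-t)\,\mathcal A_d(t)=\mathcal B_d(t).$$
*Moreover, $\mathcal A_d(t)\ge\frac18$ if $d|y-t|\le\frac14$, and $\mathcal A_d(t)\le\frac1{16}$ if $d|y-t|\ge32$.*

*Proof.* Let $m_s=\langle\beta,Q^s\beta\rangle$. Consider the formal power series $m=\sum_{s\ge0}m_s\zeta^s$, $\rho=\sum_{s\ge0}\rho_s\zeta^s$ and $\sigma=\sum_{s\ge0}\sigma_{s+1}\zeta^s$. The series of $\langle\beta,G^s\beta\rangle$ is $\rho+\bar w$. The telescoping identity
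$$Q^s-G^s=\bar w^{-1}\sum_{j=1}^sG^{s-j}\beta\beta^\dagger Q^j$$
gives $\bar w(m-\rho-\bar w)=(\rho+\bar w)(m-1)$. As $w+\bar w=1$, this says
$$\rho\cdot(m-w)=|w|^2.\tag{3}$$
From $\beta=(I-Q)c$ we get
$$\sigma_0=0,\qquad\sigma_1=\bar u,\qquad\sigma_{s+1}-2\sigma_s+\sigma_{s-1}=m_s\quad(s\ge1).\tag{4}$$
Thus $(1-\zeta)^2\sigma=m-u$, and so $m-w=i(y-t)+(1-\zeta)^2\sigma$. Substitute this in (3), divide by $(1-\zeta)^2$, and take the coefficient of $\zeta^{d-1}$:
$$i(y-t)\sum_{s<d}(d-s)\rho_s+\sum_{s<d}\rho_s\sigma_{d-s}=d|w|^2.$$
Since $\operatorname{Re}\rho_0=\frac12$, we have $\operatorname{Re}\sum_{s<d}(d-s)\rho_s=\frac12d^2\mathcal A_d$. Taking imaginary parts proves the identity. The bound $\frac1{16}$ follows from it and $|\mathcal B_d|\le2$.

Finally, $Gc=c+(\bar u/\bar w-1)\beta$, so $\|Gc-c\|\le2|y-t|$. Therefore $|\langle c,G^s\beta\rangle-\bar u|\le2s|y-t|$. If $d|y-t|\le\frac14$, the average of $\langle c,G^s\beta\rangle$ over $s<d$ has modulus at least $|u|-\frac14\ge\frac14$. Cauchy–Schwarz and $\|c\|^2\le\frac12$ give $\mathcal A_d\ge\frac18$. ∎

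**Lemma 9.** *With $O(d)$ queries one can find $t\in[-\frac12,\frac12]$ such that $d|y-t|\le\frac14$ with probability at least $0.99$.*

*Proof.* Start from $t_0=0$, and suppose that $|y-t_j|\le2^{-j}$. Put $d_j=2^{j+6}$, and cover the remaining possible values of $y$ by a grid of $O(1)$ points with spacing at most $1/(4d_j)$. Estimate $\mathcal A_{d_j}$ within $\frac1{64}$ at each point, and let $t_{j+1}$ be the point with the largest estimate. By Lemma 8, $\mathcal A_{d_j}(t_{j+1})\ge\frac18-\frac1{32}>\frac1{16}$, and hence $|y-t_{j+1}|\le2^{-j-1}$.

Stop after $J=\lceil\log_24d\rceil$ stages. With $O(J-j)$ samples, stage $j$ fails with probability at most $2^{j-J}/100$. The total cost is $\sum_{j<J}O((J-j)2^j)=O(d)$. ∎

### 2.3 Quantum algorithm

We need two subroutines. Let $Z_N$ be the set of $N$-th roots of unity, and consider the Fejér and de la Vallée Poussin kernels
$$F_j(z)=\frac1{jN}\Big|\sum_{s<j}z^s\Big|^2=\frac1N\sum_{|k|<j}\Big(1-\frac{|k|}j\Big)z^k,\qquad V_d=2F_{2d}-F_d .$$
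If $N\ge4d$, comparing coefficients shows that, for every Laurent polynomial $h$ of degree at most $d$ and every $z\in\mathbb T$,
$$\sum_{v\in Z_N}V_d(z\bar v)\,h(v)=h(z),\qquad\sum_{v\in Z_N}|V_d(z\bar v)|\le3.\tag{5}$$

**Lemma 10.** *Let $h$ be a Laurent polynomial of degree at most $d$ with $|h|\le1$ on $Z_N$, where $N\ge4d$. A circuit with $O(d)$ queries outputs a random variable of modulus at most $3$ and mean $\int h\,d\nu$.*

*Proof.* Run phase estimation on $\psi$, with a uniform superposition of the powers $W^s$, $s<j$, and a Fourier transform of order $N$. It returns $v_j=v$ with probability $\int F_j(z\bar v)\,d\nu(z)$. Output $2h(v_{2d})-h(v_d)$ and apply (5). ∎

**Lemma 11.** *Suppose a circuit with $d$ queries outputs a random variable in $[-1,1]$. Then an $(O(d),P,M)$-algorithm estimates its mean within $O(1/(P\sqrt M))$ with probability at least $0.99$.*

This is a variant of the parallel amplitude estimation of [11], and is proved in Appendix B.

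**Theorem 12 (Upper bounds).** *There is a universal integer $C$ such that, for all $f,K,D,P,M,q$ and $\delta=1/(DP\sqrt M)$:*

*(a) for $K=[-1,1]$, $\ \mathrm{err}_f(CD,P,M)\le C\big(E_D(f)+\Omega_f(\delta)\big)$;*

*(b) $\mathrm{err}_{f,K}(q,1,1)\le C\,\Omega_{f,K}(1/q)$;*

*(c) $\mathrm{err}_{f,K}(CD,P,M)\le C\,E_D\big(f,K;1/(P\sqrt M)\big)$.*

> **Algorithm 1** (for part (a); $C_1\ge8$ is a constant)
>
> 1. Set $N=\lceil C_1/\delta\rceil$, $d=2D$ and $g(z)=\sum_{v\in Z_N}V_D(z\bar v)\varphi(v)$. Apply Lemma 7 to $g$ on $Z_N$.
> 2. Find $t$ using Lemma 9.
> 3. Using Lemma 11, compute estimates $\overline{\mathcal A},\overline{\mathcal B}$ of $\mathcal A_d(t),\mathcal B_d(t)$.
> 4. Return $g_0+\lambda\Big(t+\dfrac{\overline{\mathcal B}}{d\max\{\overline{\mathcal A},1/8\}}\Big)$.

*Proof.* (a) By (5), $|\varphi-g|\le4E_D(f)$. The points of $Z_N$ are at least $4/N$ apart, and $4/N\le\delta$. On $Z_N$, the function $g$ is a real combination of rotations of $\varphi$ with total weight at most $3$, and a rotation only permutes the rows and columns of $S_\varphi$. By Lemma 6, $g$ is $L$-admissible with $L=O(N\Omega_f(\delta))$.

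Assume first that $\nu$ is supported on $Z_N$. Then $\sigma_s=\int\sigma_s(z)\,d\nu(z)$, where
$$\sigma_s(z)=\big\langle c(z),\big(I-(TO(z))^s\big)c(z)\big\rangle,\qquad|\sigma_s(z)|\le1 .$$
The recurrence (4) holds for each $z$, with $\sigma_1(z)=\frac12-i(g(z)-g_0)/\lambda$ and $m_s(z)=\langle b,(TO(z))^sb\rangle$. These are Laurent polynomials of degree less than $d$ and at most $s$, respectively. Hence, for $s\le d$, the function $\sigma_s(z)$ agrees on $Z_N$ with a known Laurent polynomial of degree at most $d$, and Lemma 10 applies to it.

To sample for $\mathcal B_d$, choose $s<d$ uniformly. Draw an unbiased estimate of $\rho_s$ from two Hadamard tests ($\rho_0$ is known), and an independent unbiased estimate of $\sigma_{d-s}$. Output $-2$ times the imaginary part of their product. This variable is bounded by $9$, has mean exactly $\mathcal B_d$, and costs $O(D)$ queries.

Step 3 therefore has error $O(1/(P\sqrt M))$, and after step 2 we have $\mathcal A_d(t)\ge\frac18$. By Lemma 8 and (2), with probability at least $0.97$ the output is within $O(\lambda\delta)=O(C_1\Omega_f(\delta))$ of $\int g\,d\nu$.

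For general $\nu$, let $W'$ be obtained by rounding the eigenvalues of $W$ to $Z_N$, so that $\|W-W'\|\le\pi\delta/C_1$. Rounding changes $\int\varphi\,d\nu$ by at most $\Omega_f(\delta)$. Algorithm 1 is an $(O(D),P,M)$-algorithm with oracle $W$, and the implied constant does not depend on $C_1$. By Lemma 4, a large enough $C_1$ makes its outputs on $W$ and $W'$ differ by at most $0.05$ in total variation. This proves (a).

(b) Let $Z$ be a maximal subset of $\mathbb T_K$ whose points are at least $1/(20q)$ apart. Apply Lemmas 6 and 7 with $g=\varphi$, so that $\lambda=O(q\,\Omega_{f,K}(1/q))$. Run Lemma 9 with $d=\Theta(q)$, using at most $q$ queries, and return $g_0+\lambda t$. If $\nu$ is supported on $Z$, the error is at most $\lambda/(4d)$. In general, round the eigenvalues of $W$ that lie in $\mathbb T_K$ to $Z$, and use Lemma 4 as in (a). If $q$ is too small to allow $d\ge1$, return any value of $f$. The error is then at most $\Omega_{f,K}(2)$, which suffices by Lemma 6(a).

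(c) Take the optimal $p_0$ and $p$, and apply Lemmas 10 and 11 to $h(z)=p(\operatorname{Re}z)/\|p\|_{[-1,1]}$. ∎

## 3 Lower bounds

For an $n\times n$ unitary $W$, the unitary
$$U_W=|+\rangle\langle+|\otimes W+|-\rangle\langle-|\otimes W^\dagger$$
is a block-encoding of $\operatorname{Re}W$. Our hard inputs have $W=V\Lambda V^\dagger$, with $\Lambda$ a diagonal unitary and $V$ Haar random. Moment matching is a standard route to lower bounds in statistics [19], and polynomial inapproximability also limits matrix-vector algorithms for spectral sums [20]. The next two lemmas, proved in Appendix C, carry this method over to parallel quantum queries. In both, $D,P,M$ are fixed and $n\to\infty$.

**Lemma 13.** *Averaged over $V$, the outcome distributions of one run on $V\Lambda V^\dagger$ and on $V\Lambda'V^\dagger$ have total variation distance $O_{D,P}\big(n^{-1}+\max_{|j|\le2D}|\operatorname{tr}\Lambda^j-\operatorname{tr}\Lambda'^j|\big)$.*

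**Lemma 14.** *Replacing a common Haar random $V$ by an independent one in each run changes the distribution of the transcript by $o(1)$, uniformly in $\Lambda$ and in the algorithm.*

Call two probability measures on $\mathbb T$ *$\eta$-close* if they are the spectral measures, in a common unit vector, of unitary matrices $X,X'$ with $\|X-X'\|\le\eta$. As before, $\delta=1/(DP\sqrt M)$.

**Lemma 15.** *Let $\nu_\pm$ be supported on $\mathbb T_K$ and $\delta/10$-close to $\nu'_\pm$. Suppose that $\nu_+'$ and $\nu_-'$ have the same moments of order at most $2D$. Then $\mathrm{err}_{f,K}(D,P,M)\ge\frac12\big|\int\varphi\,d(\nu_+-\nu_-)\big|$.*

*Proof.* Fix an algorithm for each $n$. Let $\mathcal I(\nu)$ be the law of its transcript when each run receives a fresh $V$ and a fresh $\Lambda$ with independent entries drawn from $\nu$. Choose deterministic $\Lambda_\pm$ with entries in $\mathbb T_K$ whose empirical distributions tend to $\nu_\pm$.

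By Lemmas 14 and 13 and the law of large numbers, the transcript on the input $V\Lambda_\pm V^\dagger$ is within $o(1)$ of $\mathcal I(\nu_\pm)$. By Lemma 13, $\mathcal I(\nu'_+)$ is within $o(1)$ of $\mathcal I(\nu'_-)$.

Next we purify the random oracle, as in [21]. Let $\nu$ be the spectral measure of $X$ in a vector $\xi$. Start each run by preparing $\xi^{\otimes n}$, and implement $\Lambda^e$ by applying $X^e$ to the $j$-th copy, controlled on the index $j$. Measuring the copies in the eigenbasis of $X$ commutes with the run, so this produces exactly $\mathcal I(\nu)$. For fixed Haar unitaries, it is a $(DP,1,M)$-algorithm with oracle $X$. By Lemma 4, $\mathcal I(\nu_\pm)$ is within $\frac1{10}$ of $\mathcal I(\nu_\pm')$.

The transcripts on the two families of inputs are thus within $\frac15+o(1)$. An algorithm with error less than half the gap would make this distance at least $\frac13$ for large $n$. ∎

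**Theorem 16 (Lower bounds).** *For all $f,K,D,P,M$,*
$$\mathrm{err}_{f,K}(D,P,M)\ge\max\Big\{\tfrac1{80}\,\Omega_{f,K}(\delta),\ \tfrac12E_{2D}\big(f,K;\delta^2/400\big)\Big\}.$$
*In particular, $\mathrm{err}_f(D,P,M)\ge\frac1{82}\big(E_{2D}(f)+\Omega_f(\delta)\big)$.*

*Proof.* Let $X,Y$ have spectra in $\mathbb T_K$ and $\|X-Y\|\le\delta/10$. Choose a unit eigenvector of the Hermitian matrix $\varphi(X)-\varphi(Y)$ that attains its norm. Apply Lemma 15 with $\nu_+$ the spectral measure of $X$ in this vector and $\nu_+'=\nu_-'=\nu_-$ that of $Y$. This gives the bound $\frac12\Omega_{f,K}(\delta/10)$, which is at least $\frac1{80}\Omega_{f,K}(\delta)$ by Lemma 6(a).

Now put $\eta=\delta^2/400$ and $E=E_{2D}(f,K;\eta)$. This is the distance from $(f,0)$ to the subspace $\{(p_0+p,\,p)\}$ of $C(K)\oplus C[-1,1]$, in the norm $\max\{\|\cdot\|,\eta\|\cdot\|\}$. By the Hahn–Banach theorem, there are signed measures $\tau$ on $K$ and $\tau'$ on $[-1,1]$ with
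$$\|\tau\|\le1,\qquad\|\tau'\|\le\eta,\qquad\tau(K)=0,\qquad\int f\,d\tau=E,$$
such that $\tau+\tau'$ annihilates the polynomials of degree at most $2D$. By Carathéodory's theorem, both can be taken finitely supported.

Let $\tau_\pm$ and $\tau'_\pm$ be their positive and negative parts, so that $\|\tau_+\|=\|\tau_-\|\le\frac12$ and $\|\tau'_+\|=\|\tau'_-\|\le\frac\eta2$. With $\mu_0$ a point mass in $K$, define the probability measures
$$\mu_\pm=\tau_\pm+(1-\|\tau_\pm\|)\mu_0,\qquad\mu'_\pm=\mu_\pm+\tau'_\pm-\|\tau'_\pm\|\mu_0 .$$
Lift them to $\nu_\pm,\nu'_\pm$ on $\mathbb T$ by splitting the mass at $\cos\theta$ equally between $e^{i\theta}$ and $e^{-i\theta}$. Then $\nu'_+$ and $\nu'_-$ have equal moments up to order $2D$, and $\int\varphi\,d(\nu_+-\nu_-)=E$.

It remains to check closeness. Since $\|\nu_\pm-\nu'_\pm\|_1\le\eta$, the unit vectors $\sqrt{\nu_\pm}$ and $\sqrt{\nu'_\pm}$ are within $\sqrt\eta$. So a plane rotation $R$ with $\|R-I\|\le\sqrt\eta$ maps the first to the second. The unitaries $X=\operatorname{diag}(z)$ and $R^\dagger XR$ are within $2\sqrt\eta=\delta/10$, and Lemma 15 applies. ∎

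## 4 Two spectral sums

### 4.1 Schatten $p$-norm

For $f(x)=|x|^p$ we have $\operatorname{tr}f(A)=\|A\|_p^p/n$. Non-Hermitian matrices are covered by their Hermitian dilation. Earlier quantum algorithms for this quantity appear in [1, 22].

**Theorem 17.** *Fix $p>0$ that is not an even integer, and let $R=DP\sqrt M$. Up to factors depending only on $p$,*
$$\mathrm{err}_{|x|^p}(D,P,M)\asymp\begin{cases}D^{-p}&p<1,\\ D^{-1}+R^{-1}\log\log(3R)&p=1,\\ D^{-p}+R^{-1}&p>1.\end{cases}$$

*Proof.* Bernstein's theorem gives $E_D(f)\asymp D^{-p}$ [23]. The right side changes by a constant factor when $D$ does, so by Theorems 12(a) and 16 it suffices to estimate $\Omega_f$.

Since $\|X^k-Y^k\|\le|k|\,\|X-Y\|$,
$$\Omega_f(\delta)\le\sum_k|\hat\varphi(k)|\min\{2,|k|\delta\}.\tag{6}$$
The Fourier coefficients of $|\cos\theta|^p$ are $O(|k|^{-p-1})$. Hence $\Omega_f(\delta)=O(\delta^p)$ for $p<1$ and $\Omega_f(\delta)=O(\delta)$ for $p>1$. In all cases $\Omega_f(\delta)\gtrsim\delta$, by Lemma 6(a).

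For $p=1$, Aleksandrov and Peller [4, §6] prove that self-adjoint $B,B'$ satisfy
$$\big\||B|-|B'|\big\|\lesssim\|B-B'\|\log\Big(2+\log\frac{\|B\|+\|B'\|}{\|B-B'\|}\Big).$$
Thus $\Omega_f(\delta)\lesssim\delta\log\log(3/\delta)$. They also prove that their estimate is sharp. In our setting, sharpness follows from Lemma 6(b). Let $a_j=2^{-j}$ for $J<j\le2J$. The points $ie^{\pm ia_j}$ are at least $2^{-2J-1}$ apart. Up to phases on its rows and columns, $S_\varphi$ contains the $J\times J$ block
$$\frac{\sin a_j-\sin a_k}{2\sin((a_j+a_k)/2)}=\operatorname{sign}(k-j)+O\big(2^{-|j-k|}+4^{-J}\big).$$
The error term has bounded operator norm, hence bounded Schur norm. The sign matrix has Schur norm of order $\log J$ [24]. Taking $J$ of order $\log(1/\delta)$ gives $\Omega_f(\delta)\gtrsim\delta\log\log(3/\delta)$. ∎

### 4.2 Log-determinant

Classical algorithms approximate the logarithm on $K=[1/\kappa,1]$ by polynomials of degree about $\sqrt\kappa$ [25]. Luongo and Shao ask how approximations with such a mild dependence on $\kappa$ can be used by quantum algorithms. We show that they reduce the depth, at an exponential price that cannot be avoided.

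Let $N_D$ be the least value of $D'PM$ such that $D'\le D$ and $\mathrm{err}_{\log,K}(D',P,M)\le\epsilon$.

**Theorem 18.** *There are constants $c_0,C_0,\epsilon_0>0$ with the following property. Let $\kappa\ge8$, $\epsilon\le\epsilon_0$ and $\ell=\log(1/\epsilon)$. If $D\le c_0\sqrt\kappa\,\ell$, then $N_D=\infty$. If $D\ge C_0\sqrt\kappa\,\ell$, then*
$$\log N_D=\Theta\Big(\log\frac\kappa\epsilon+\frac{\kappa\ell^2}D\Big),$$
*and the upper bound is attained with $P=1$.*

*Proof. Upper bound.* Let $\ell'$ be a large constant multiple of $\ell$, and let $d=\lfloor\min\{D/(4C),\kappa\ell'\}\rfloor$, with $C$ from Theorem 12. For large $C_0$ we have $d\ge\sqrt\kappa\,\ell'$, so $a:=\kappa\ell'^2/d^2$ lies in $[1/\kappa,1]$. Put $v=x(x+a)/2$ and $v_0=a/(2\kappa)$, and define
$$r(x)=\frac{T_d(1+v_0-v)}{T_d(1+v_0)}\cdot\frac{\mathsf U_{d-1}(1-v)}d,\qquad p(x)=\int_1^x\frac{1-r(s)}s\,ds,$$
where $\mathsf U_{d-1}$ is the Chebyshev polynomial of the second kind. Since $r(0)=1$, $p$ is a polynomial of degree at most $4d$.

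On $K$ we have $v_0\le ax/2\le v\le1$. So the first numerator is at most $1$ in modulus, and $|\mathsf U_{d-1}(1-v)|\le v^{-1/2}$. Moreover $T_d(1+v_0)\ge\frac12(1+\ell'/d)^d\ge2^{\ell'-1}$. Hence $|r(x)|\le2^{2-\ell'}(\kappa x)^{-1/2}$ on $K$, and integration gives $\|p-\log\|_K\le2^{3-\ell'}\le\epsilon/C$.

On $[-1,1]$, the arguments of both numerators lie in $[0,1+a^2]$, so $|r|\le e^{3ad}$. Markov's inequality gives $|r'|\le16d^2e^{3ad}$, and therefore $\|p\|_{[-1,1]}\le32d^2e^{3\kappa\ell'^2/d}$. Apply Theorem 12(c) with degree $4d$, $P=1$ and $M=\lceil(C\|p\|_{[-1,1]}/\epsilon)^2\rceil$.

*Lower bound.* Suppose $N=N_D$ is finite. Scalars show that $\Omega_{\log,K}(\delta)\ge\log(1+\kappa\delta/2)$ for $\delta\le1$. By Theorem 16, $N\gtrsim\kappa/\epsilon$, so $\log N\gtrsim\log(\kappa/\epsilon)$ for small $\epsilon_0$.

Theorem 16 also gives $p_0$ and $p$, of degree at most $2D$, with $\|\log-p_0-p\|_K\le2\epsilon$ and $\|p\|_{[-1,1]}\le800N^2\epsilon$. The polynomial $h(x)=\log2+p(x/2)-p(x)$ then satisfies, for some $1\le k=O(\log N)$,
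$$h(0)=\log2,\qquad|h|\le4\epsilon\ \text{ on }[2/\kappa,1],\qquad|h|\le\epsilon e^k\ \text{ on }[-1,1].$$

We use Chebyshev's extremal inequality in the following form. If $0<2x_1\le x_2$, every polynomial $H$ of degree $m$ satisfies $|H(0)|\le e^{3m\sqrt{x_1/x_2}}\|H\|_{[x_1,x_2]}$. Applied to $h$, it gives $D\gtrsim\sqrt\kappa\,\ell$, which is the first claim.

Let $a\in[2/\kappa,1/4]$. By [2, Lemma 25], there is an odd polynomial $s$ of degree $O(k/a)$ that is bounded by $1$ on $[-1,1]$ and within $e^{-k}$ of $\operatorname{sign}x$ for $a\le|x|\le1$. Put $h_1=h\cdot(1+s)/2$, so that $|h_1|\le\epsilon$ on $[-1,-a]$. By symmetry,
$$h_1(x)+h_1(-a-x)=H\big(x(x+a)\big)$$
for a polynomial $H$ of degree $O(D+k/a)$. We have $H(0)\ge\frac12\log2-\epsilon\ge\frac14$. Letting $x$ range over $[2/\kappa,3/4]$ shows that $|H|\le5\epsilon$ on $[4a/\kappa,1/2]$. Chebyshev's inequality now gives, for a constant $C_2\ge1$,
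$$\ell\le C_2\Big(D\sqrt{a/\kappa}+\frac k{\sqrt{a\kappa}}\Big).$$

Choose $a=\kappa\ell^2/(2C_2D)^2$, which is at most $\frac14$ when $D\ge\sqrt\kappa\,\ell$. If $a\ge2/\kappa$, we obtain $k\ge\kappa\ell^2/(4C_2^2D)$. Otherwise $\kappa\ell^2/D=O(\ell)$. In both cases $\log N\gtrsim\kappa\ell^2/D$. ∎

## 5 Applications in spectral graph theory

Consider a graph on $n$ vertices with adjacency matrix $B$ and Laplacian $\mathcal L$, and let $s=\mathrm{Tr}\,\mathcal L$. Its energy is $\mathrm{Tr}|B|$, and its von Neumann entropy is that of $\mathcal L/s$. For the entropy, the algorithm of [1] makes $\widetilde O(\kappa\alpha n/(\epsilon s))$ queries to a block-encoding of $\mathcal L/\alpha$. The condition number $\kappa$ can be removed.

**Corollary 19.** *Let $\epsilon\le\frac12$.*

*(a) Given a block-encoding of $B/\alpha$, the energy can be estimated within $\epsilon\alpha n$ by one run of depth $O(1/\epsilon)$ and width $O(\log\log(3/\epsilon))$.*

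*(b) Given a block-encoding of $\mathcal L/\alpha$ and the value of $s$, the entropy can be estimated within $\epsilon$ by one run of depth $O(r)$ and width $O(\log r)$, where $r=\alpha n/(\epsilon s)$.*

*Proof.* Part (a) is Theorem 17 with $p=1$. For (b), the entropy equals $\log(s/\alpha)+(\alpha n/s)\operatorname{tr}f(\mathcal L/\alpha)$ with $f(x)=-x\log|x|$. From $\log|2\cos\theta|=\sum_{k\ge1}(-1)^{k+1}\cos(2k\theta)/k$ we get $\hat\varphi(k)=O(k^{-2})$. Hence $E_D(f)=O(1/D)$, and (6) gives $\Omega_f(\delta)=O(\delta\log(2/\delta))$. Apply Theorem 12(a) with target error $1/r$. ∎

## 6 Conclusions and future works

Two quantities from approximation and perturbation theory determine the optimal error for every spectral sum on $[-1,1]$. Three questions remain open.

First, when the spectrum is restricted and the depth is also limited, Theorems 12(c) and 16 determine the number of queries only up to a polynomial. We do not have a constant-factor characterization in this case.

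Second, we have counted only queries. The unitary $T$ of Lemma 7 does not depend on $n$ or on the input, but we have not given small circuits for it.

Third, the dimension of our hard instances is taken large in terms of $D$, $P$ and $M$. It would be useful to know the trade-off for a given $n$.

## Appendix A. Operator moduli

*Proof of Lemma 6.* Let $X$ be unitary with spectrum in $\mathbb T_K$, and let $R$ be Hermitian with $\|R\|\le1$ and $\|[R,X]\|\le\delta$. We claim that
$$\|[R,\varphi(X)]\|\le4\,\Omega_{f,K}(\delta).\tag{7}$$
Put $X'=e^{iR/2}Xe^{-iR/2}$ and $B=i[R,\varphi(X)]$. Then $\|X'-X\|\le\delta$ and
$$\varphi(X')-\varphi(X)=\int_0^{1/2}e^{isR}Be^{-isR}\,ds.$$
The integrand is within $2s\|B\|$ of $B$, so the integral has norm at least $\|B\|/4$. This proves (7).

(a) If $\|X-Y\|\le k\delta$, apply (7) to $X\oplus Y$, with $R$ equal to $1/k$ times the exchange of the two summands.

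(b) Define $\chi(z)=(1-\bar z)/\max\{|1-z|^2,\delta^2\}$ on $\mathbb T$. Then $\chi(1)=0$, and $\chi(z)=1/(1-z)$ when $|1-z|\ge\delta$. Also $\|\chi\|_2^2=O(\delta^{-1})$ and $\|\chi'\|_2^2=O(\delta^{-3})$. Cauchy–Schwarz with weights $1+\delta^2k^2$ gives $\sum_k|\hat\chi(k)|=O(1/\delta)$.

Let $X=\operatorname{diag}(z)_{z\in Z}$, and let $Y$ be Hermitian with $\|Y\|\le1$. The matrix $R=\sum_k\hat\chi(k)X^{-k}YX^k$ has entries $\chi(\bar z'z)Y(z',z)$. It is Hermitian and has norm $O(1/\delta)$. Moreover $R-X^\dagger RX$ is the off-diagonal part of $Y$, so $\|[R,X]\|\le2$. Finally, $S_\varphi\circ Y=i[R,\varphi(X)]$. Applying (7) to a small constant multiple of $\delta R$ gives $\|S_\varphi\circ Y\|=O(\Omega_{f,K}(\delta)/\delta)$. A general $Y$ is split into its Hermitian and anti-Hermitian parts. ∎

## Appendix B. Mean estimation subroutine

*Proof of Lemma 11.* Let $X$ be the output and $\mu$ its mean. From $1000P$ parallel samples, obtain $\mu_0\in[-1,1]$ such that $|\mu-\mu_0|\le P^{-1/2}$ with probability at least $0.999$. Put $x=(\mu-\mu_0)/2$.

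Run the circuit, apply to an ancilla a unitary with top-left entry $\frac12+\frac i4(X-\mu_0)$, and undo the circuit. This is a unitary $V$ with $\gamma:=\langle0|V|0\rangle=(1+ix)/2$. With $R=2|0\rangle\langle0|-I$, the top-left entry of $-VRV^\dagger RV$ is
$$r=3\gamma-4|\gamma|^2\gamma=(1+ix)(1-x^2/2).$$
Its argument is exactly $\theta=\arctan x$, and $|r|^2\ge1-x^4$. Thus $|r^k|\ge\frac12$ for $k\le P$.

Control $k$ parallel copies of this unitary on a GHZ state. This gives Hadamard tests of depth $O(d)$ and width $k$, with means $\operatorname{Re}r^k$ and $\operatorname{Im}r^k$. We combine them as in robust phase estimation [26]. Let $J=\lfloor\log_2P\rfloor$. For $j<J$, use $O(J-j)$ tests with $k=2^j$ to find $2^j\theta$ modulo $2\pi$ within $\pi/4$, with failure probability at most $2^{j-J}/1000$. These tests have total width $O(P)$. With $O(M)$ further tests, find $2^J\theta$ modulo $2\pi$ within $\pi/(4\sqrt M)$, with failure probability at most $1/1000$.

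The candidates for $\theta$ at level $j$ are $2\pi\cdot2^{-j}$ apart, and the correct one is within $\frac34\pi\cdot2^{-j}$ of the estimate from level $j-1$. Choosing the nearest candidate at each level therefore determines $\theta$ within $O(1/(P\sqrt M))$. Clip the estimate $\bar\theta$ to $[-\pi/4,\pi/4]$ and return $\mu_0+2\tan\bar\theta$. Constant factors in the width and in the number of runs are absorbed into the depth. ∎

## Appendix C. Random conjugation

*Proof of Lemma 13.* Implied constants depend only on $D$ and $P$. A query to $U_W$ has the form $\sum_{e\in\{0,\pm1\}}\Pi_e\otimes W^e$ for fixed projectors $\Pi_e$. With $k=2DP$, the probability of any set of outcomes is therefore a sum of $3^k$ terms $\Phi(W^{e_1}\otimes\dots\otimes W^{e_k})$. The $k$ tensor factors are grouped into $2D$ layers, and each $\Phi$ is a linear functional of the form
$$\Phi(X_1\otimes\dots\otimes X_{2D})=\langle0|C_0(X_1\otimes I)C_1\cdots(X_{2D}\otimes I)C_{2D}|0\rangle,$$
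where $X_j$ acts on the factors of layer $j$ and the $C_j$ are contractions. In particular, $|\Phi|\le1$ when all the $X_j$ are unitary.

We use the standard expansion of Haar averages [27]. For $\pi\in S_k$, let $|\pi|$ be $k$ minus its number of cycles, and let $\mathsf P_\pi$ permute the tensor factors. By Schur–Weyl duality,
$$\mathbb E_V\bigotimes_iW^{e_i}=\sum_\pi n^{-|\pi|}y_\pi\mathsf P_\pi$$
for some scalars $y_\pi$. Taking the trace against $\mathsf P_\sigma^{-1}$ gives
$$t_\sigma:=\prod_{\Gamma\text{ cycle of }\sigma}\operatorname{tr}\Lambda^{\sum_{i\in\Gamma}e_i}=\sum_\pi n^{|\sigma|-|\pi|-|\pi^{-1}\sigma|}\,y_\pi .$$
The exponents are non-positive. They vanish on a partial order $\pi\preceq\sigma$, in which every cycle of $\pi$ is contained in a cycle of $\sigma$. So the system is unitriangular up to $O(1/n)$, and $y_\pi$ is a fixed linear combination of the $t_\sigma$ with $\sigma\preceq\pi$, plus $O(1/n)$. In particular, $y_\pi=O(1)$.

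A swap equals $\frac1n\sum X\otimes X^\dagger$, summed over the $n^2$ Weyl unitaries. Hence $\mathsf P_\pi$ is a combination of tensor products of unitaries with total weight at most $n^{|\pi|}$, and $|\Phi(\mathsf P_\pi)|\le n^{|\pi|}$.

Suppose $\pi$ has a cycle longer than $2D$. That cycle contains two factors $i,j$ of the same layer, and $\pi=(i\,j)\pi'$ with $|\pi'|=|\pi|-1$. The swap $(i\,j)$ is a unitary within one layer, so we need to expand only $\mathsf P_{\pi'}$. This gives $|\Phi(\mathsf P_\pi)|\le n^{|\pi|-1}$, and such permutations contribute $O(1/n)$ in total.

For every other $\pi$, the coefficient $y_\pi$ is, up to $O(1/n)$, a fixed polynomial in the numbers $\operatorname{tr}\Lambda^j$ with $|j|\le2D$. These numbers lie in the unit disc, so the lemma follows. ∎

*Proof of Lemma 14.* We replace $V$ by an independent copy in one run at a time, starting from the last. Consider run $i$, and fix an event depending on the whole transcript. Let $p(\tau|V)$ be the probability of the transcript $\tau$ of the first $i-1$ runs. Let $h_\tau(V)$ be the probability of the event given $\tau$, when run $i$ uses $V$ and the later runs use independent copies. The replacement changes the probability of the event by
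$$\sum_\tau\mathbb E_V\big[p(\tau|V)\,\big(h_\tau(V)-\mathbb Eh_\tau\big)\big].\tag{8}$$

The function $h_\tau$ is $4DP$-Lipschitz in the Frobenius norm. An $L$-Lipschitz function of a Haar unitary deviates from its mean by more than $t$ with probability at most $2e^{-(n-2)t^2/(24L^2)}$ [28, Theorem 5.17].

After deferring measurements, $p(\tau|V)=\|\Pi_\tau\Psi_V\|^2$ for mutually orthogonal projectors $\Pi_\tau$ and a unit vector $\Psi_V$. This vector is a polynomial of degree at most $DPM$ in the entries of $W$ and $W^\dagger$. It therefore lies in a fixed subspace of dimension at most $(2n^2+1)^{DPM}$. If $\Pi'$ projects onto that subspace, then
$$\sum_\tau\sup_Vp(\tau|V)\le\sum_\tau\mathrm{Tr}[\Pi_\tau\Pi']\le(2n^2+1)^{DPM}.$$
Taking $t=n^{-1/4}$, the modulus of (8) is at most
$$n^{-1/4}+2(2n^2+1)^{DPM}\exp\Big(-\frac{n-2}{384\,D^2P^2\sqrt n}\Big)=o(1).$$
Summing over the $M$ runs completes the proof. ∎
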